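# On Easiest Functions for the (μ+1) Genetic Algorithm: Below the n log n Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract** An easiest function shows what a search heuristic can achieve at best. For standard bit mutation alone this function is OneMax, and no algorithm based on unbiased mutation finds a unique optimum in $o(n\log n)$ expected evaluations. We study the best case of the standard (μ+1) GA with uniform crossover and random initialisation. Let μ lie between a large constant and $\sqrt{\ln n}$, and let the mutation rate be $c/n$ with $1\le c\le(\ln\mu)/4$. We prove that the smallest expected optimisation time over all functions with a unique optimum is $(n\ln n)/c$, up to a factor $1+O(1/\ln\mu)\pm o(1)$. An explicit function, TagRepair, attains this bound, while OneMax does not. For suitable μ and $c$ the unmodified GA thus needs only $(8+o(1))\,n\ln n/\ln\ln n$ evaluations. We then consider a static heavy-tailed mutation operator, applied with probability $\Theta(1/\log\log n)$, and a suitable population of size $(\log\log n)^{O(1)}$. This GA optimises a variant of TagRepair in expected time $O(n(\log\log n)^5)$, which is its best case up to a power of $\log\log n$.

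**Keywords** Running time analysis · Theory · Genetic algorithms · Crossover · Easiest functions

## 1 Introduction

The question of which landscapes suit a genetic algorithm (GA) goes back at least to the royal road functions [16]. One precise version asks for the function on which the algorithm is fastest. Its optimisation time is a lower bound for all other functions, and its structure shows what the operators are able to exploit.

For mutation this question is well understood. Among functions with a unique optimum, OneMax is easiest for the (1+1) EA [8]. Every algorithm that only uses standard bit mutation with rate $c/n$, $c$ constant, needs at least $(1-o(1))(e^c/c)\,n\ln n$ evaluations on each such function [18, 21]. A lower bound of $\Omega(n\log n)$ holds for all unary unbiased algorithms [15], and Doerr, Janett and Lengler [10] give leading constants for static operators. He, Chen and Yao [12] construct easiest functions for elitist (1+1) algorithms. Corus et al. [2] apply this method to contiguous hypermutations and to hybrids of mutation operators. They point out that it is tied to algorithms which keep a single search point.

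For the standard steady-state GA, hill-climbing speed has mostly been studied on OneMax. Sudholt [19] showed that crossover can profit from a mutation which corrects one bit and damages another. With ties broken against duplicates he obtained the bound $(1+o(1))\,e^c n\ln n/(c(1+c))$, and a matching lower bound for a greedy (2+1) GA. Corus and Oliveto [3, 4] proved speed-ups without a diversity mechanism, and Oliveto, Sudholt and Witt [17] gave tight bounds for the (2+1) GA. All these bounds are of order $n\log n$. Real royal road functions [14] yield much larger speed-ups, but they do so by being hard for mutation.

Times of $o(n\log n)$ are known for specially designed algorithms, such as binary unbiased black-box algorithms [7] and the (1+(λ,λ)) GA [1, 5, 6]. The latter mutates strongly, keeps the best mutant even if it is worse than its parent, and repairs it by a biased crossover. To our knowledge, no function with a unique optimum was known on which the standard GA needs $o(n\log n)$ evaluations.

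We show that such functions exist. For $\mu\to\infty$ with $\mu\le\sqrt{\ln n}$, and $1\le c\le(\ln\mu)/4$, the best case of the (μ+1) GA is $(1\pm o(1))(n\ln n)/c$ (Corollary 16). This is just the time that mutation needs to touch every position once. In the best case, therefore, crossover removes the entire factor $e^c$ caused by the disruptive effect of mutation. OneMax is slower by a factor of at least $(1-o(1))e^c/(1+c)$. With a suitable static heavy-tailed operator and population size, the best case drops to $O(n(\log\log n)^5)$ (Theorem 17).

Using crossover for repair is an idea from [6, 19]. What is new here is that a static fitness function can make an ordinary GA carry out such repairs throughout a run. The function leads the GA to label its old incorrect bits, so that they can be told apart from fresh damage.

Section 2 introduces the algorithm, and Sect. 3 proves lower bounds for all functions with a unique optimum. In Sect. 4 we define and analyse TagRepair. The main results follow in Sect. 5.

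## 2 Preliminaries

We consider the maximisation of $f:\{0,1\}^n\to\mathbb R$ by the standard (μ+1) GA as studied in [3, 4]. Its mutation operator is unbiased and is given by the probabilities $p_k$ of flipping exactly $k$ bits. Standard bit mutation with rate $c/n$ corresponds to the distribution $\mathrm{Bin}(n,c/n)$.

**Algorithm 1** (μ+1) GA

1. Create μ strings independently and uniformly at random.
2. Choose two parents from the population, uniformly at random with replacement.
3. Create $y$ by taking each bit from either parent with probability 1/2, independently.
4. Draw $F$ with $\Pr(F=k)=p_k$. Flip in $y$ a uniformly random set of $F$ positions, the *mask*.
5. Add $y$ and remove a least fit of the μ+1 strings, breaking ties uniformly at random. Go to 2.

Let $T(f)$ be the expected number of evaluations until an optimum is sampled. Every offspring is counted, including copies of a parent.

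**Definition 1** The *best case* $T^*$ of the algorithm is the minimum of $T(f)$ over all $f$ with a unique global optimum.

Unlike the point-by-point notion in [2, 12], this definition refers to random initialisation. The algorithm treats 0 and 1 alike, so we may take the optimum to be $1^n$. We write $Z(x)$ for the number of zeros in $x$.

**Definition 2** The parameters are *admissible* if
$$\mu_0\le\mu\le\sqrt{\ln n},\qquad p_0,p_1\ge\mu^{-1/3},\qquad \Pr(F>\ln^4n)\le n^{-10},$$
where $\mu_0$ is a sufficiently large absolute constant.

Throughout, the parameters are admissible, they may depend on $n$, and $n$ is sufficiently large. We put
$$\theta(k)=\sum_{j\le k}jp_j,\qquad \gamma=\mu^{-4\mu},\qquad L=\mu^\mu\ln n,\qquad b=\lceil L^{\ln\ln\ln n}\rceil .$$
A quantity is *moderate* if it is at most $L^{O(1)}$, with an absolute constant in the exponent. Examples are $1/\gamma$, $1/p_1$ and $\mathrm E(F^2)$. Moderate quantities are $b^{o(1)}$. Moreover, $\ln b\le(\ln n)^{1/2+o(1)}$, so $b=n^{o(1)}$.

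We use two standard drift theorems.

**Theorem 3** (Additive and multiplicative drift [13, 8]) *Let $\Phi\ge0$ be a function of the state of a finite Markov chain. Let $\tau$ be the first time with $\Phi=0$, let $\Phi_0$ be the initial value, and let $s_{\min}$ be the least positive value of $\Phi$.*

*(i) If the expected one-step decrease of $\Phi$ is at most $\lambda>0$ whenever $\Phi>0$, then $\mathrm E(\tau)\ge\Phi_0/\lambda$.*

*(ii) If it is at least $\lambda\Phi$ whenever $\Phi>0$, with $\lambda>0$, then $\mathrm E(\tau)\le(1+\ln(\Phi_0/s_{\min}))/\lambda$ for $\Phi_0>0$.*

A population is *monomorphic* if all its members are equal.

**Lemma 4** *Let $z$ be a fittest member of the population. With probability at least $2\gamma$ the population becomes monomorphic within $\mu-1$ steps and then consists of copies of $z$.*

*Proof* Suppose that some member differs from $z$. With probability at least $p_0/\mu^2$ the offspring is a copy of $z$. Some least fit string then differs from $z$, and it is removed with probability at least $1/(\mu+1)$. Such a step has probability at least $\mu^{-4}$, and $\mu-1$ of them in a row suffice. □

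For the beginning and the end of a run we need a standard fitness-level estimate (compare [19]).

**Lemma 5** *Consider OneMax and a population whose members have at most $u$ zeros. The expected time until a string with at most $s$ zeros is found is*
$$O\Big(n\mu^{4/3}\ln\mu+\frac n{p_1}\sum_{s<i\le u}\frac1i\Big).$$

*Proof* Let $i$ be the largest number of zeros of a member, and let $k$ members have fewer zeros. An offspring with fewer than $i$ zeros increases $k$, and $k$ does not decrease before $i$ does. After crossover the number of zeros is distributed symmetrically about the mean of the two parents. Hence such an offspring has probability at least $\frac12\min\{p_0,p_1i/n\}$ if $k=0$, and at least $p_0k/(2\mu)$ if $k\ge1$. Summing the waiting times over $k$ and $i$ gives the claim. □

## 3 Lower Bounds for Functions with a Unique Global Optimum

A fitness function may accept a mutation that corrects one bit and damages many others. By Lemma 4 the damage then spreads to the whole population with probability at least γ. This limits the size of the mutations from which any function can profit.

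**Theorem 6** *For admissible parameters,*
$$T^*\ge(1-o(1))\frac{n\ln n}{\theta(\mu^{5\mu})}\qquad\text{and}\qquad T(\mathrm{OneMax})\ge(1-o(1))\frac{n\ln n}{p_1+2p_2}.$$

*Proof* Let $k_0=\mu^{5\mu}$ for general $f$, and $k_0=2$ for OneMax. We observe the run at those times at which the population is monomorphic, and use the distance
$$g(z)=\ln(1+z/b)-\ln(1+zb/n),\qquad g'(z)=\frac{n/b-b}{(z+b)(z+n/b)} .$$
On $[0,n]$ we have $0\le g\le\ln n$, $g'\ge n^{-2}$ and $zg'(z)\le\min\{1,n/(bz)\}$. A moderate change of $z$ changes $g'(z)$ by a factor $1\pm o(1)$.

Start with μ copies of $x$, where $Z=Z(x)\ge1$. Let $Z'$ be the number of zeros at the next observation, and put $G=(g(Z)-g(Z'))/g'(Z)$. Suppose that the first mask has size $k$ and contains $s$ zeros of $x$. Masks with $k>\ln^4n$ contribute at most $n^{-7}$ to $\mathrm E(G)$, so we assume $k\le\ln^4n$.

By Lemma 4 there is a moderate $t$ with the following property. Whatever the first step, with probability at least $1-n^{-9}$ the next observation occurs within $t$ further steps and involves only moderately many flips. Let $J$ count the flips at zeros of $x$ in these $t$ steps. Then $\mathrm E(J)\le L^{O(1)}Z/n$. A zero shared by all members persists until it is flipped, so outside the exceptional event $G\le(1+o(1))(s+J)$. Therefore
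$$\mathrm E(\max\{G,0\}\mid\text{first mask})\le(1+o(1))s+\xi,\qquad \xi:=2\,\mathrm E(J)+n^{-6}.$$

If $Z>n/\sqrt b$, this bounds the drift of $g$ by $L^{O(1)}Zg'(Z)/n\le L^{O(1)}/(n\sqrt b)=o(p_1/n)$.

Now let $Z\le n/\sqrt b$, so that $\xi=o(\gamma)$. If $k=0$ or the first offspring $y$ is worse than $x$, then $G=0$. Otherwise $y$ survives selection with probability at least 1/2. By Lemma 4, the next observation then consists of copies of $y$ with overall probability at least γ. In that case $Z'=Z+k-2s$. Thus
$$\mathrm E(G\mid\text{first mask})\le(1+o(1))s+\xi-\tfrac{\gamma}{2}\max\{k-2s,0\}.$$
This is negative if $s=0$, and also if $s=1$ and $k>\mu^{5\mu}$. On OneMax, $y$ is worse than $x$ if $s=1$ and $k>2$. Masks with $s\ge2$ contribute at most $L^{O(1)}(Z/n)^2=o(p_1Z/n)$ to $\mathrm E(G)$. Finally, $\Pr(s=1,F=k)\le kp_kZ/n$. Hence for every $Z\ge1$ the drift of $g$ is at most $(1+o(1))\theta(k_0)/n$.

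By Chernoff bounds, with probability $1-o(1)$ at least $n2^{-\mu-1}\ge2n/b$ positions are zero in all initial strings. With probability $1-o(1)$ only moderately many of them are flipped before the first observation. Then $g(Z)\ge g(n/b)=(1-o(1))\ln n$. By Theorem 3(i), reaching μ copies of $1^n$ takes expected time at least $(1-o(1))\,n\ln n/\theta(k_0)$. By Lemma 4 this time exceeds $T(f)$ by at most a moderate amount. □

We also record the usual counting bound for comparison-based algorithms [20].

**Lemma 7** $T^*=\Omega(n/\log\mu)$.

*Proof* Replacing $f(x)$ by $f(x\oplus z)$ for a uniformly random $z$ does not change the distribution of the optimisation time. Fix the initial population, the indices of the parents, the crossover choices and the masks. The run then depends on $z$ only through which of the μ+1 strings is removed in each step. So at most $(\mu+1)^{t+1}$ strings can be sampled within $t$ steps. The optimum is among them with probability at most $(\mu+1)^{t+1}2^{-n}$. □

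## 4 The (μ+1) GA on TagRepair

We would like to reward the removal of an old zero by a large amount $M$, and to charge only 1 for each new zero. A mutation that removes an old zero would then be accepted, and crossover with the rest of the population could undo its side effects. However, a fitness function cannot see which zeros are old.

We therefore reward the GA for labelling a zero, which it does by writing two further zeros into a nearby *tag*. New zeros are normally repaired long before they can be labelled. The labels must be removed later. They lie in a tiny part of the string which mutation rarely hits, so at that point they can simply be charged $M$ each.

### 4.1 Notation and Definition

The function depends on μ, on an integer $M$ with $2\le M\le\ln^4n$, and on a granularity $\Delta\in\{1,M\}$. If $\Delta=M$, we assume that $p_k\ge(\ln n)^{-5}$ for all $k<M$.

Let $N_r=(n/b^3)(7/\mu)^{r-1}$, and let $R$ be the largest $r$ with $N_r\ge b^2$. Then $1\le R\le\ln n/\ln(\mu/7)\le\ln n$. Partition the positions into *cells* with sizes between $b$ and $2b$. In each cell fix $R$ disjoint sets of $m=\lceil\ln^4n\rceil$ positions, called tags $1,\dots,R$.

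Fix $r\in\{1,\dots,R\}$ and a string $x$. We divide each cell into its *old tags* $1,\dots,r-1$, its *current tag* $r$, and its *body*, which consists of all other positions. Let $a$ be the number of zeros in the current tag and $d$ the number in the body. The cell is *active* if $d+a\ge1$, and *stray* if $(d,a)=(0,1)$.

Let $A_r$ and $S_r$ be the numbers of active and of stray cells, and let $V_r$ be the total number of zeros in old tags. Define
$$W_r=\sum_{\text{active cells}}\big(d+|a-2|\big),\qquad C_r=M(V_r+W_r-3A_r)+A_r .$$
We call $C_r$ the *cost*. Along the intended path
$$(d,a)=(1,0)\to(1,1)\to(1,2)\to(0,2)$$
a cell contributes $1,\ 1-M,\ 1-2M,\ 1-3M$ to the cost. Finally, let $\sigma_r\in\{0,\dots,\Delta-1\}$ be such that Δ divides $C_r+\sigma_r$, and put
$$\Psi_r=V_r+\mu W_r,\qquad H_r=\Psi_r+2\mu A_r+5\mu\sigma_r .$$

**Definition 8** Let $X_0=\{0,1\}^n$, let $X_r=\{x\mid H_r(x)\le N_r\}$ for $1\le r\le R$, and let $X_{R+1}=\{x\mid Z(x)\le b^2\}$. The *stage* of $x$ is the largest $r$ with $x\in X_r$. The function $\mathrm{TagRepair}_{M,\Delta}$ ranks strings as follows.

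- A string of higher stage is fitter.
- Within stage 0 and within stage $R+1$, a string with fewer zeros is fitter.
- Within a stage $r\in\{1,\dots,R\}$, a string with lexicographically smaller $(S_r,\lceil C_r/\Delta\rceil)$ is fitter.

Strings not separated by these rules have equal fitness.

The GA only uses this ranking, which is computable in polynomial time. The unique optimum is $1^n$. The penalty on stray cells keeps single flips from labelling a cell that has nothing to label.

**Lemma 9** *Let $1\le r\le R$.*

*(i) $Z(x)\le H_r(x)$.*

*(ii) If $Z(x)\le N_1/(6\mu)$, then $x\in X_1$.*

*(iii) If $x\in X_r$ and $\Psi_r(x)\le N_r/\mu$, then $x\in X_{r+1}$.*

*Proof* An active cell satisfies $d+a\le d+|a-2|+2\le5(d+a)$. This gives (i), as well as
$$H_r\le V_r+5\mu(Z-V_r)+5\mu M. \tag{1}$$
Since $V_1=0$ and $\mu M$ is moderate, (ii) follows.

In (iii), the current tags contain at most $W_r+2A_r\le N_r/\mu$ zeros, and the bodies contain at most $W_r$. For $r<R$, inequality (1) yields
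$$H_{r+1}\le V_r+N_r/\mu+5\mu W_r+5\mu M\le5\Psi_r+2N_r/\mu\le N_{r+1}.$$
For $r=R$ we get $Z\le2N_R/\mu<N_{R+1}<b^2$. □

### 4.2 The Run Within One Stage

Fix $r\in\{1,\dots,R\}$ and suppose that the fittest member has stage $r$. We omit the index $r$ where no confusion can arise.

Until a higher stage is sampled, the run is the same as on the function obtained by ignoring $X_{r+1},\dots,X_{R+1}$ in Definition 8. We analyse the stage on this simpler function. By Lemma 9(iii) it suffices to wait for a string in $X_r$ with $\Psi\le N/\mu$.

A string is *feasible* if it lies in $X_r$ and has no stray cell. A population is *at rest* if it consists of μ copies of a feasible string with $\sigma=0$.

**Lemma 10** *The fittest member becomes feasible in expected time $o(n/\ln n)$. From any population whose fittest member is feasible, rest is reached in moderate expected time, and within a moderate number of steps with probability at least $1-n^{-10}$.*

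*Proof* Let a fittest member have $S\ge1$ stray cells. Flipping a 1-bit in the current tag of such a cell lowers $S$, lowers $H$ and leaves σ unchanged. Choosing this member twice and making only such a flip has probability at least $S(m-1)p_1/(\mu^2n)$. The waiting times sum to $O(\mu^{7/3}n\ln n/m)=o(n/\ln n)$.

Now let the fittest member $x$ be feasible. It takes over with probability at least γ. Suppose that $\sigma=\sigma(x)>0$. The tags and the cells containing a zero cover at most a fraction $Rm/b+2bN/n\le L^{O(1)}/b$ of all positions. So with probability $(1-o(1))p_\sigma$ the next mask flips one body position in each of σ cells without zeros, and nothing else.

This raises $C$ by σ and $\Psi+2\mu A$ by $5\mu\sigma$. The offspring therefore has $\sigma=0$, the same value of $H$ and the same fitness. It takes over with probability at least γ. Hence rest is reached within $2\mu$ steps with probability at least $1/L^{O(1)}$, and we can repeat the argument. □

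A *round* starts with a population at rest and ends the next time the population is at rest, possibly after one step. Let it start with copies of $x$, and let $B$ be the union of the cells in which $x$ has a zero. By Lemma 9(i), $|B|\le2bN$. The round is *regular* if all its masks together make at most one flip in $B$ and at most one flip in each cell.

Write $x^i$ for $x$ with bit $i\in B$ flipped. A *carrier* of $i$ is a string obtained from $x^i$ by setting some positions in distinct cells outside $B$ to zero. These positions are its *errors*, and $x^i$ is the carrier without errors. A carrier is *viable* if it is at least as fit as $x$. It is *light* if it has fewer than $M$ errors, all of them in bodies.

A position $i$ is *useful* if flipping it keeps the set of active cells, creates no stray cell and lowers $V+W$ by 1. Such a flip lowers $C$ by $M$. It lowers Ψ and $H$ by the same amount $g_i\in\{1,\mu\}$.

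**Lemma 11**

*(i) As long as a round is regular, the population consists of copies of $x$ and viable carriers of one position, which was flipped in the first step. A regular round can increase Ψ or $H$ only if this position is useful, and then by at most $5\mu M$.*

*(ii) Let $i$ be useful. Then $x^i$ is fitter than $x$ and than all other carriers of $i$. A viable carrier of $i$ has at most $M$ errors and stays viable if errors are removed. If $H(x)\le N-5\mu M$, all light carriers of $i$ are viable.*

*(iii) $\sum_{i\text{ useful}}g_i\ge\Psi(x)$.*

*Proof* Errors have the following effects.

- An error in a current tag creates a stray cell.
- An error in an old tag raises $C$ by $M$, and both Ψ and $H$ by 1.
- An error in a body raises $C$ by 1, Ψ by $3\mu$, and $\Psi+2\mu A$ by $5\mu$. It lowers σ by at most 1, so it does not lower $H$.

Since Δ divides $C(x)$, adding errors to $x$ gives a strictly worse string, which is rejected. In particular, a regular round whose first mask misses $B$ ends at once. This proves the first claim of (i).

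A viable carrier has no stray cell and costs at most $C(x)$. The same is then true of $x^i$. If the flip at $i$ keeps the active cells, it changes $V+W$ by $\pm1$, so $i$ must be useful. The carrier then has at most $M$ errors. As $\sigma=0$ at the end of a round, Ψ and $H$ grow by at most $5\mu M$.

If the flip changes the active cells, it moves a cell between $(d,a)=(0,0)$ and $(1,0)$. The cost cannot increase, so the move is from $(1,0)$ to $(0,0)$ and saves exactly 1. A viable carrier then has at most one error, lying in a body. Hence Ψ and $H$ do not grow in this round. This completes (i).

For (ii), note that $x^i$ is feasible and that Δ divides $C(x^i)=C(x)-M$. The first two claims now follow from the effects listed above. A light carrier $y$ with $e$ errors has $C(y)<C(x)$ and $e+\sigma(y)\le M$. Thus $H(y)\le H(x)+5\mu M$, which gives the last claim.

For (iii), each zero in an old tag is useful with $g_i=1$. It remains to find $d+|a-2|$ useful positions with $g_i=\mu$ in each active cell. If $a\ge2$, all $d$ zeros of the body are useful, and if $a>2$ so are all $a$ zeros of the current tag. If $a\le1$, then $d\ge1$ because $x$ has no stray cell. Now the at least $m-1\ge3$ ones of the current tag are useful, and if $d\ge2$ so are all zeros of the body. □

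### 4.3 Repair by Crossover

We call $(\pi,\delta)$ *repair parameters* if the following holds for every stage, every round and every useful position $i$.

- Given that the first offspring is any particular viable carrier of $i$, the probability that the round is regular and ends with a carrier other than $x^i$ is at most δ.
- If this carrier is also light, the probability that the round is irregular or ends with $x^i$ is at least π.

By Lemma 11, a regular round in which $x^i$ is sampled ends with $x^i$.

**Lemma 12** *For $\Delta=1$, the values $\delta=\exp(-p_0\mu2^{-M}/6)$ and $\pi=1-\delta$ are repair parameters.*

*Proof* Suppose that the round has been regular so far and that there are $k$ carriers, $1\le k\le\mu/2$. Crossover passes on the flipped bit $i$ with probability $k/\mu$. A viable carrier differs from $x$ in at most $M+1$ positions. So the probability that crossover produces $x^i$ and the mask is empty is at least
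$$2\cdot\frac k\mu\Big(1-\frac k\mu\Big)2^{-M-1}p_0\ge\frac k\mu\cdot p_02^{-M-1}.$$
Thus each step that passes on bit $i$ yields $x^i$ with conditional probability at least $p_02^{-M-1}$.

A regular round that ends with a carrier contains at least $\lfloor\mu/2\rfloor\ge\mu/3$ such steps with $k\le\mu/2$. This gives δ. A viable light carrier is strictly fitter than $x$, so a round started by it cannot end with $x$. This gives π. □

Lemma 12 requires μ to be exponential in $M$. For $\Delta=M$, a population polylogarithmic in $M$ suffices. The reason is that viable carriers with errors now tie with $x$. They stay rare for a long time, so they are repeatedly crossed with $x$, and each such crossover halves their expected number of errors.

**Lemma 13** *Let $\Delta=M$, $\ell=\lceil\log_2(M+1)\rceil$ and $p_0\ge1-1/(60\ell)$. Put*
$$\delta=\exp\Big(\frac{3\ell-\mu/90}{72\ell^2}\Big),\qquad\pi=\frac1{200\ell}.$$
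*If $\delta\le1/(400\ell)$, then $(\pi,\delta)$ are repair parameters.*

*Proof* We may assume that the first offspring is not $x^i$. Every viable carrier $y\ne x^i$ satisfies $C(x)-M<C(y)\le C(x)$ and therefore ties with $x$. The first carrier survives selection with probability at least 1/2.

From then on let $k$ be the number of carriers. We stop when $x^i$ appears, when $k=0$, when $k>\mu/(180\ell)$, or when a mask makes the round irregular. In the last case we regard the population as unchanged by that step. By Lemma 4 we stop almost surely.

The *rank* of a carrier with $e$ errors is $\lceil\log_2(e+1)\rceil\in\{0,\dots,\ell\}$. For each carrier $y$ in the population we consider two events.

- *Birth:* the parents are $y$ and a copy of $x$, bit $i$ is passed on, the mask is empty, and a copy of $x$ is removed.
- *Death:* both parents are copies of $x$, the mask is empty, and $y$ is removed.

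The offspring in a birth is viable by Lemma 11(ii). If it equals $x^i$, a copy of $x$ is removed with probability $(\mu-k)/\mu$ instead of $(\mu-k)/(\mu+1)$. In that case we count only a fraction $\mu/(\mu+1)$ of the event as a birth. Then both events have the same probability
$$\beta=\frac{p_0(\mu-k)^2}{\mu^2(\mu+1)},\qquad\text{where}\quad \mu\beta\ge1-\frac1{60\ell}-\frac{3k}\mu\ge1-\frac1{30\ell}.$$
Given a birth, each error of $y$ is inherited independently with probability 1/2. So the rank of the offspring is at most that of $y$, and it is smaller with probability at least 1/2.

The multiset of carriers changes only if bit $i$ is passed on or a new copy of $x$ displaces a carrier. This event has probability at most $2k/\mu$, and it contains the $2k$ disjoint birth and death events. Its remainder has probability at most $2k/\mu-2k\beta\le k/(15\ell\mu)$.

Let $Y^+$ be the sum of $\text{rank}+2\ell$ over all carriers, and $Y^-$ the sum of $\text{rank}-2\ell$. In either sum all terms have the same sign and absolute value at most $3\ell$. A step adds at most one term and removes at most one. Hence the one-step change $D$ of either sum satisfies $|D|\le3\ell$ and
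$$\mathrm E(D)\le-\frac{k\beta}2+3\ell\cdot\frac{k}{15\ell\mu}\le-\frac k{4\mu},\qquad \mathrm E(D^2)\le\frac{18\ell^2k}\mu .$$
Let $\alpha=1/(72\ell^2)$. Since $e^u\le1+u+u^2$ for $|u|\le1$, we have $\mathrm E(e^{\alpha D})\le1$. Thus both $\exp(\alpha Y^+)$ and $\exp(\alpha Y^-)$ are bounded supermartingales until we stop.

Initially $Y^+\le3\ell$, and $k>\mu/(180\ell)$ implies $Y^+\ge\mu/90$. By optional stopping this outcome has probability at most δ. It is necessary for a regular round to end with a carrier other than $x^i$.

Initially $Y^-\le-\ell$, and $k=0$ implies $Y^-=0$. This outcome therefore has probability at most $e^{-1/(72\ell)}$. So $x^i$ appears or the round is irregular with probability at least $\frac12(1-e^{-1/(72\ell)}-\delta)\ge\pi$. □

### 4.4 Expected Optimisation Time

**Theorem 14** *Let the parameters be admissible, and let $M$ and Δ be as in Sect. 4.1. Let $(\pi,\delta)$ be repair parameters with $\pi\ge1/\ln n$ and $\eta:=20\delta\mu^2M^2\le\pi/2$. Then*
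$$T(\mathrm{TagRepair}_{M,\Delta})\le(1+o(1))\,\frac{1+\ln(2\mu)}{\ln(\mu/7)}\cdot\frac{n\ln n}{(\pi-\eta)\,\theta(M)}+O\Big(n\mu^{4/3}\ln\mu+\frac{n\ln b}{p_1}\Big).$$

*Proof* The stage of the fittest member never decreases. We bound the time spent in each stage.

*Stages 0 and $R+1$.* In stage 0 the GA behaves as on OneMax. By Lemma 9(ii), this stage is left at the latest when a string with at most $n/(6\mu b^3)$ zeros appears. In stage $R+1$ the whole population lies in $X_{R+1}$ after moderate expected time, by Lemma 4. From then on the GA behaves as on OneMax with at most $b^2$ zeros. By Lemma 5, both stages are covered by the $O$-term.

Now fix a stage $r\in\{1,\dots,R\}$. By Lemma 10 the population comes to rest in expected time $o(n/\ln n)$. For populations at rest we use the potential
$$\Phi=\Psi+\kappa\max\{0,\,H-N+6\mu M\},\qquad\kappa=\theta(M)/p_1\ge1 .$$
The second term is moderate. It compensates for the slower progress near the boundary of $X_r$. Consider a round that starts from $x$ with $\Psi(x)>N/\mu$. Then $\Phi(x)=(1+o(1))\Psi(x)\le2N$.

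*Irregular rounds.* By Lemma 10 there is a moderate $t$ such that, with probability at least $1-n^{-9}$, the round has at most $t$ steps and moderately many flips. In that case Φ changes by a moderate amount. In any case it changes by at most $n$.

The expected number of pairs of flips in $t$ masks is moderate. A given pair lies in $B$ with probability at most $(2bN/n)^2$, and in a common cell with probability at most $2b/n$. Since $b^2\le N\le n/b^3$, the round is irregular with probability at most
$$L^{O(1)}\Big(\frac{b^2N^2}{n^2}+\frac bn\Big)\le L^{O(1)}\frac N{bn}. \tag{2}$$
The contribution of irregular rounds to the expected absolute change of Φ obeys a bound of the same form.

*Gains.* Let $i$ be useful, and assume first that $H(x)\le N-5\mu M$. The first mask contains $i$ and has size at most $M$ with probability $\theta(M)/n$. With probability $1-o(1)$ its other positions then lie in the bodies of distinct cells outside $B$. The offspring is then a light carrier, and it is viable by Lemma 11(ii). With probability at least π the round is now irregular or ends with $x^i$. The latter lowers Φ by at least $g_i$.

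Assume instead that $H(x)>N-5\mu M$. The first mask equals $\{i\}$ with probability $p_1/n$. The round is then irregular or ends with $x^i$, and the latter lowers Φ by $(1+\kappa)g_i$.

In both cases we credit position $i$ with an expected gain of $(1-o(1))\pi\theta(M)g_i/n$. The events used for different $i$ are disjoint and all gains are moderate. So the total amount wrongly credited to irregular rounds is again bounded as in (2).

*Losses.* By Lemma 11(i), a regular round increases Φ only if it ends with a carrier $y\neq x^i$ of a useful position $i$. Its first mask must contain $i$ and have size at most $M+1$, which has probability at most $(M+1)/n$. The expected loss attributable to $i$ is thus at most
$$\frac{M+1}n\cdot\delta\cdot5\mu M(1+\kappa)\le\frac{\eta\,\theta(M)}n\le\frac{\eta\,\theta(M)g_i}n .$$

*Drift.* We sum over all useful $i$ and apply Lemma 11(iii). The expected decrease of Φ in one round is at least
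$$(1-o(1))(\pi-\eta)\frac{\theta(M)}n\Psi(x)-L^{O(1)}\frac N{bn}=(1-o(1))(\pi-\eta)\frac{\theta(M)}n\Phi(x).$$
Redefining Φ as 0 when $\Psi\le N/\mu$ only increases this drift. All positive values then lie between $N/\mu$ and $2N$. By Theorem 3(ii), the expected number of rounds in the stage is at most
$$(1+o(1))\frac{(1+\ln(2\mu))\,n}{(\pi-\eta)\,\theta(M)} .$$

A round has more than one step only if its first mask hits $B$ or hits some cell twice. This has probability at most $L^{O(1)}/b$, and the remaining expected duration is moderate by Lemma 10. So every round has expected length $1+o(1)$, whatever its starting point. Summing over the $R\le\ln n/\ln(\mu/7)$ stages completes the proof. □

## 5 The Advantage of Crossover

### 5.1 Standard Bit Mutation

We first combine the lower and upper bounds for a general mutation operator.

**Theorem 15** *For admissible parameters and $M=\lceil(\ln\mu)/2\rceil$,*
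$$(1-o(1))\frac{n\ln n}{\theta(\mu^{5\mu})}\le T^*\le T(\mathrm{TagRepair}_{M,1})\le\Big(1+O\Big(\frac1{\ln\mu}\Big)+o(1)\Big)\frac{n\ln n}{\theta(M)} .$$

*Proof* The lower bound is Theorem 6. We have $2^M\le2\mu^{0.35}$ and $p_0\ge\mu^{-1/3}$, so Lemma 12 gives $\delta\le\exp(-\mu^{0.3}/12)$. Hence Theorem 14 applies with $\pi-\eta=1-O(1/\mu)$. Its $O$-term is at most $n(\ln n)^{2/3+o(1)}$. This is negligible because $\theta(M)\le M=O(\ln\ln n)$. □

Consider for instance a fixed distribution of bounded support with $p_0,p_1>0$, and let $\mu\to\infty$ with $\mu\le\sqrt{\ln n}$. Without crossover, every function with a unique optimum requires at least $(1-o(1))\,n\ln n/p_1$ evaluations [10]. With crossover, OneMax requires at least $(1-o(1))\,n\ln n/(p_1+2p_2)$. The best case, however, is
$$(1\pm o(1))\frac{n\ln n}{p_1+2p_2+3p_3+\cdots}.$$

**Corollary 16** *Let $\mu_0\le\mu\le\sqrt{\ln n}$ and $1\le c\le(\ln\mu)/4$. The (μ+1) GA with standard bit mutation of rate $c/n$ satisfies*
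$$(1-o(1))\frac{n\ln n}c\le T^*\le\Big(1+O\Big(\frac1{\ln\mu}\Big)+o(1)\Big)\frac{n\ln n}c$$
*and*
$$T(\mathrm{OneMax})\ge(1-o(1))\frac{e^c}{1+c}\cdot\frac{n\ln n}c .$$
*For $\mu=\lfloor\sqrt{\ln n}\rfloor$ and $c=(\ln\mu)/4$ we have $T^*=(8\pm o(1))\,n\ln n/\ln\ln n$.*

*Proof* We have $p_1\ge p_0=(1-o(1))e^{-c}\ge\mu^{-1/3}$ and $\Pr(F\ge k)\le c^k/k!$, so the parameters are admissible. Moreover, $\theta(k)\le c$ for all $k$, and $p_1+2p_2=(1+o(1))c(1+c)e^{-c}$.

Let $F'\sim\mathrm{Bin}(n-1,c/n)$. Then $\theta(M)=c\Pr(F'<M)$. Markov's inequality applied to $2^{F'}$ gives $\Pr(F'\ge M)\le e^c2^{-M}\le\mu^{-0.09}$. The claims now follow from Theorems 6 and 15. □

Thus TagRepair is an easiest function up to lower-order terms whenever $\mu\to\infty$ within this range. Since $e^c/(1+c)\ge e/2$, OneMax is not an easiest function once μ is a large constant, even at the default mutation rate $1/n$.

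### 5.2 Almost Linear Time with Heavy-Tailed Mutation

Heavy-tailed mutation was introduced in [9]. As in [11], we draw the number of flipped bits from a power law. We cut it off at a polylogarithmic value and apply mutation only with a small probability. All parameters stay fixed during the run.

**Theorem 17** *Let $M=\lceil\ln^3n\rceil$, $\ell=\lceil\log_2(M+1)\rceil$ and $\mu=\lceil\ell^{7/2}\rceil$. Let $p_0=1-1/(60\ell)$, let $p_k$ be proportional to $k^{-3/2}$ for $1\le k\le M$, and let $p_k=0$ for $k>M$. Then the (μ+1) GA satisfies*
$$T(\mathrm{TagRepair}_{M,M})=O\big(n(\log\log n)^5\big).$$
*It needs $\Omega(n/\log\log\log n)$ expected evaluations on every function with a unique optimum, and $\Omega(n\log n\log\log n)$ on OneMax.*

*Proof* Here $\ell=\Theta(\log\log n)$, and $p_k\ge k^{-3/2}/(180\ell)$ for $1\le k\le M$. For large $n$ this gives $p_1\ge\mu^{-1/3}$ and $p_k\ge(\ln n)^{-5}$. So the parameters are admissible and satisfy the assumption of Sect. 4.1.

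Lemma 13 yields $\pi=1/(200\ell)$ and $\delta=\exp(-\Omega(\ell^{3/2}))=(\ln n)^{-\omega(1)}$. Hence $\eta=o(\pi)$ and Theorem 14 applies. Since $\theta(M)=\Theta(\sqrt M/\ell)$, its first term is
$$O(n\ell^2\ln n/\sqrt M)=o(n).$$
Since $\ln b=O(\ell^{7/2}\ln^2\ell)$, its second term is
$$O(n\ell^{14/3}\ln\ell+n\ell^{9/2}\ln^2\ell)=O(n\ell^5).$$
The lower bounds follow from Lemma 7 and Theorem 6. □

Within the admissible range, a growing population is necessary for such results. Theorem 6 and $\theta(k)\le k$ give $T^*\ge(1-o(1))\mu^{-5\mu}n\ln n$. A bounded population therefore needs $\Omega(n\log n)$ evaluations. A best case of $n(\log n)^{o(1)}$ requires $\mu=\Omega(\log\log n/\log\log\log n)$, and by Theorem 17 a power of $\log\log n$ suffices.

## 6 Conclusions

We have determined the best case of the standard (μ+1) GA with standard bit mutation up to lower-order terms, for $\mu\to\infty$ with $\mu\le\sqrt{\ln n}$ and $1\le c\le(\ln\mu)/4$. It equals the time that mutation needs to touch all positions, and it can be $o(n\log n)$. With a suitable static heavy-tailed operator it is almost linear. In these settings the $n\log n$ lower bound on OneMax does not carry over to all functions with a unique optimum, in contrast to the situation for mutation alone.

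TagRepair is tailored to the population size, and our estimates are asymptotic. We make no claim about practical problem sizes. It remains open whether some static (μ+1) GA has a linear best case, and how fast standard bit mutation can be for larger μ or $c$. It would also be interesting to know whether a natural combinatorial problem supports the same repair mechanism.
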